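\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathbf{i}}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[Matrices with a nonnegative irreducible power]{On complex matrices with a nonnegative irreducible power: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tudisco, Cardinali and Di Fiore extended the Perron--Frobenius theorem to complex matrices having a nonnegative irreducible power. We give a short self-contained proof of their theorem and of its two companions, which concern Ces\`aro means and matrices having a positive power. We do not use the Jordan form or the theory of primitive matrices, and we do not assume the Perron--Frobenius theorem. One clause of the original statement, an equality between nonnegative exponents, is false. We prove the inequality that replaces it and determine when equality holds.
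\end{abstract}

\section{Introduction}
Suppose that a power $A^k$ of a complex matrix $A$ is nonnegative and irreducible. Tudisco, Cardinali and Di Fiore \cite[Thm.~3.1]{TCD} proved that $A$ then has a simple eigenvalue of maximum modulus with positive left and right eigenvectors, and they located all the eigenvalues of that modulus. Their proof, the only earlier one we know, applies the Perron--Frobenius theory of irreducible and primitive matrices to $A^k$ and returns to $A$ through the Jordan form. Two more lemmas, based on entrywise estimates, give the limit of the Ces\`aro means.

How much of this machinery is needed? We show that one elementary lemma, proved below, is enough. It says in particular that the eigenspace of $A^k$ for its spectral radius is a line. Since $A$ commutes with $A^k$, it preserves this line and a complementary hyperplane. From this splitting we obtain the main theorem (Theorem~\ref{main}) and the other two main results of \cite{TCD} (Theorems~\ref{cesaro} and~\ref{positive}). We depart from the original statement of the main theorem only where it fails: ties between eigenvalues of maximum modulus must be broken correctly, and one equality in part (v) must become an inequality (Example~\ref{counter}). Numbering and comments refer to the arXiv text of \cite{TCD}.

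\subsection{Notations and preliminaries}
Matrices are complex and $n\times n$. We write $\sigma(M)$ for the spectrum, $\rho(M)$ for the spectral radius, $O$ for the zero matrix, $e$ for the all-ones vector and $D_v$ for $\diag(v)$. Inequalities, and the modulus $|v|$ of a vector, are entrywise. A complex matrix $M$ is \emph{weakly row stochastic} if $Me=e$, \emph{weakly column stochastic} if $e^\T M=e^\T$, and \emph{weakly doubly stochastic} if both hold.

We call $M$ \emph{reducible} if there is a nonempty proper set $J$ of indices with $m_{ij}=0$ for all $i\in J$, $j\notin J$. The $1\times1$ zero matrix also counts as reducible. Powers of a reducible matrix are reducible.

Besides basic linear algebra we quote only the fact that $T^s\to O$ if and only if $\rho(T)<1$ \cite[Thm.~5.6.12]{HJ}. In that case, by telescoping, $\sum_{s\ge0}T^s=(I-T)^{-1}$.

The next lemma is classical. Part (a) is proved by the resolvent argument familiar from the theory of positive operators (see \cite{Karlin} and the survey \cite{MacCluer}), and the argument for (b) and (c) goes back to Wielandt \cite{Wielandt}.

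\begin{lemma}\label{basic}
Let $M\ge O$ and $r=\rho(M)$.
\begin{enumerate}
\item[(a)] $Mx=rx$ for some nonzero $x\ge0$.
\end{enumerate}
If $M$ is irreducible, then $x>0$ and $r>0$, and for each eigenvalue $\gamma r$ with $|\gamma|=1$,
\begin{enumerate}
\item[(b)] the eigenspace of $\gamma r$ is a line;
\item[(c)] $D^{-1}MD=\gamma M$ for some invertible diagonal matrix $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take any $v\neq0$ with $Mv=\gamma rv$, $|\gamma|=1$. Then $M|v|\ge r|v|$.

(a) For $t>r$ we have
$$w_t:=(tI-M)^{-1}|v|=\sum_{s\ge0}t^{-s-1}M^s|v|\ \ge\ \frac{|v|}{t-r}.$$
As $t\downarrow r$, the norm of $w_t$ tends to infinity while $(tI-M)w_t$ stays constant. So any limit point of $w_t/\|w_t\|$ serves as $x$.

(b) A nonnegative eigenvector of $M$ is positive, since otherwise its zero entries would form a set $J$ as above. Thus $x>0$, and $r>0$ because $Mx\ne0$. Likewise $y^\T M=ry^\T$ for some $y>0$. The nonnegative vector $M|v|-r|v|$ is annihilated by $y^\T$, so $M|v|=r|v|$, and hence $|v|>0$. An eigenspace whose nonzero vectors have no zero entry is a line.

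(c) We now have $\sum_j m_{ij}v_j=\gamma rv_i$ and $\sum_j m_{ij}|v_j|=r|v_i|$. By the equality case of the triangle inequality, each nonzero term $m_{ij}v_j$ has the argument of $\gamma v_i$. With $u_j=v_j/|v_j|$ this reads $m_{ij}u_j=\gamma u_im_{ij}$, so $D=D_u$ works.
\end{proof}

\section{Power nonnegative matrices}
We use the terminology of \cite{TCD}.

\begin{definition}
A matrix $A$ is \emph{power nonnegative} if $A^m\ge O$ for some $m\ge1$, and the least such $m$ is its \emph{nonnegative exponent} $\nu(A)$. It is \emph{power positive} if $A^m>O$ for some $m\geq1$, and \emph{eventually nonnegative} if $A^m\ge O$ for all large $m$.
\end{definition}

The distinct eigenvalues of $A$ are listed as $\lambda_1(A),\lambda_2(A),\dots$ by nonincreasing modulus. The way ties are broken matters. For $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ this rule allows $\lambda_1=-1$, which has no positive eigenvector. Theorem~\ref{main} therefore asserts that a suitable choice exists, and we keep that choice afterwards.

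Real power positive matrices were studied by Brauer \cite{Brauer}, and eventually nonnegative ones by Friedland \cite{Friedland} and, over $\CC$, by Noutsos and Varga \cite{NV}. After \cite{TCD}, McDonald and Paparella \cite{MP} examined the roots of imprimitive irreducible nonnegative matrices, and D'Costa \cite{DCosta} showed that power nonnegativity of a rational matrix is decidable in polynomial time.

The tools used below are not new, and our contribution is the shorter route through them. That commuting matrices preserve each other's eigenspaces is standard; see \cite{KSS} for its use with nonnegative matrices. The matrices $R$, $C$ and $S$ are taken from \cite{TCD}. The telescoping sum in Theorem~\ref{cesaro} is the usual one from the mean ergodic theorem, and it also appears in \cite{TCD}.

\section{Main results}
\begin{theorem}[{\cite[Thm.~3.1]{TCD}, with (v) corrected}]\label{main}
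Let $A$ be power nonnegative, and put $\rho=\rho(A)$ and $\nu=\nu(A)$. One can choose $\lambda_1=\lambda_1(A)$ so that the following hold.
\begin{enumerate}
\item[(i)] $\lambda_1=\rho\exp(2\pi\ii h/\nu)$ for some integer $1\le h\le\nu$.
\end{enumerate}
Assume in addition that $A^k$ is nonnegative and irreducible for some $k\ge\nu$.
\begin{enumerate}
\item[(ii)] $\lambda_1$ is nonzero and algebraically simple, and $\rho\in\sigma(A)$ exactly when $\lambda_1=\rho$.
\item[(iii)] $\lambda_1$ has positive right and left eigenvectors $x$ and $y$, unique up to scalars.
\item[(iv)] If $\gcd(\nu,k)=1$, then $\rho\in\sigma(A)$. If $\rho\notin\sigma(A)$ and one of $\nu,k$ is prime, then $\nu$ is the least exponent giving a nonnegative irreducible power of $A$.
\item[(v)] $B=\lambda_1^{-1}A$ is similar to a weakly row stochastic matrix $R$ and to a weakly column stochastic matrix $C$. Both are power nonnegative with the zero pattern of $A$, and
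$$\nu(R)=\nu(C)=\nu(B)\le\nu(A).$$
The last inequality is an equality exactly when $\lambda_1^{\nu(B)}>0$, in particular when $\rho\in\sigma(A)$.
\item[(vi)] If $A$ has $p$ distinct eigenvalues of modulus $\rho$, then each of them equals $\rho\exp(2\pi\ii h/(pk))$ for some integer $1\le h\le pk$.
\item[(vii)] If $A^k$ has a positive diagonal entry, then every eigenvalue other than $\lambda_1$ has modulus less than $\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{basic}(a), $\rho^\nu$ is an eigenvalue of $A^\nu$, hence the $\nu$-th power of an eigenvalue of $A$.

For the rest put $M=A^k$. By the lemma $\rho>0$, so we rescale to $\rho=1$. The fixed vectors of $M$ form a line spanned by some $x>0$, and those of $M^\T$ form a line spanned by some $y>0$. Since $A$ commutes with $M$, there are scalars $\lambda,\lambda'$ with
$$Ax=\lambda x,\qquad y^\T A=\lambda'y^\T .$$
Computing $y^\T Ax$ in two ways gives $\lambda=\lambda'$, and $Mx=x$ gives $\lambda^k=1$. If $A^m\ge O$, then $\lambda^mx=A^mx\ge0$. As $|\lambda|=1$, this shows that
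\begin{equation}\label{exponent}
A^m\ge O\quad\Longrightarrow\quad\lambda^m=1 .
\end{equation}
We choose $\lambda_1=\lambda$, which satisfies (i) by \eqref{exponent}. Since $y^\T x>0$, we also have a splitting into $A$-invariant subspaces
\begin{equation}\label{split}
\CC^n=\Span(x)\oplus H,\qquad H=\{v: y^\T v=0\}.
\end{equation}

(ii), (iii) An eigenvector of $A$ for $\lambda$ or for $1$ is fixed by $M$, so it is a multiple of $x$. Hence $1\in\sigma(A)$ only if $\lambda=1$, and $\lambda$ is not an eigenvalue of $A|_H$. By \eqref{split}, $\lambda$ is simple, so $x$ and $y$ are unique up to scalars.

(iv) By \eqref{exponent}, $\lambda^{\gcd(\nu,k)}=1$, which proves the first claim. If $\gcd(\nu,k)>1$ and one of the numbers $\nu\le k$ is prime, then $\nu$ divides $k$. So $M$ is a power of $A^\nu$, which is therefore irreducible.

(v) Take $R=D_x^{-1}BD_x$ and $C=D_yBD_y^{-1}$, so that $Re=e$ and $e^\T C=e^\T$. These similarities multiply each entry of each power of $B$ by a positive number, so they preserve the zero pattern and the nonnegative exponent. By \eqref{exponent}, $B^\nu=A^\nu\ge O$, so $m:=\nu(B)\le\nu$. If $\lambda^m>0$, then $A^m=\lambda^mB^m\ge O$ and $m=\nu$. The converse is \eqref{exponent}.

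(vi), (vii) Let $G$ be the set of eigenvalues of $M$ of modulus $1$. The map $\mu\mapsto\mu^k$ sends the eigenvalues of $A$ of modulus $1$ onto $G$. It is injective by Lemma~\ref{basic}(b), since eigenvectors of $A$ for different eigenvalues cannot lie on one line. So $|G|=p$. For $\gamma\in G$, Lemma~\ref{basic}(c) gives
$$\gamma G=G\qquad\text{and}\qquad \gamma m_{ii}=m_{ii}\quad\text{for all } i .$$
Multiplying together the elements on each side of the first identity gives $\gamma^p=1$, which is (vi). If some $m_{ii}>0$, the second identity gives $G=\{1\}$, so $p=1$, which is (vii).
\end{proof}

In \cite{TCD}, part (v) claims that $\nu(R)=\nu(C)=\nu(A)$ always holds. The argument there needs $\lambda_1^{\nu(R)}>0$, which can fail, and no other choice of $R$ and $C$ repairs the claim.

\begin{example}\label{counter}
Let $A=-ee^\T$. Then $A^2>O$, $\nu(A)=2$ and $\lambda_1=-n$. The matrix $B=ee^\T/n$ is idempotent, and so is every matrix similar to it. An idempotent that is power nonnegative has nonnegative exponent $1$, never $2$.
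\end{example}

The splitting \eqref{split} also gives the limit theorems. We keep the notation $B=\lambda_1^{-1}A$ and write $P=xy^\T/(y^\T x)$ for the projection onto $\Span(x)$ along $H$.

\begin{theorem}[{\cite[Thm.~3.7]{TCD}}]\label{cesaro}
If $A$ has a nonnegative irreducible power, then
$$\frac1{N+1}\sum_{s=0}^N B^s\longrightarrow P>O\qquad(N\to\infty).$$
\end{theorem}

\begin{proof}
Let $A^k$ be such a power. The matrix $R^k$ is nonnegative with row sums $1$, so its powers are bounded. Hence so are the powers of $R$ and of $B$. The means fix $x$. On $H$ the map $I-B$ is invertible, because $\lambda_1$ is simple. So each $v\in H$ has the form $(I-B)w$, and the mean sends it to $(w-B^{N+1}w)/(N+1)$, which tends to $0$.
\end{proof}

\begin{theorem}[{\cite[Thm.~3.8]{TCD}}]\label{positive}
Let $A$ be power positive. Then
\begin{enumerate}
\item[(i)] $\lambda_1$ is simple and nonzero, and all other eigenvalues have smaller modulus;
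\item[(ii)] $B^s\to P>O$ as $s\to\infty$;
\item[(iii)] $SBS^{-1}$ is weakly doubly stochastic for some diagonal plus rank one matrix~$S$.
\end{enumerate}
Statements (i) and (ii) are equivalent for every matrix with a nonnegative irreducible power.
\end{theorem}

\begin{proof}
Part (i) is Theorem~\ref{main}(ii) and (vii), applied with a positive power of $A$. Whenever \eqref{split} is available, (ii) says that $(B|_H)^s\to O$. The eigenvalues of $B|_H$ are the numbers $\lambda_j(A)/\lambda_1$ with $j\ge2$, so this is equivalent to (i).

For (iii), normalize $y^\T x=1$ and let $S=D_y+(e-D_yx)y^\T$. Then $Sx=e$ and $e^\T S=ny^\T$. If $Sv=0$, the second identity gives $y^\T v=0$, so $D_yv=0$ and $v=0$. Thus $S$ is invertible, $SBS^{-1}e=SBx=e$, and $e^\T SBS^{-1}=ny^\T S^{-1}=e^\T$.
\end{proof}

\subsection{Eventually nonnegative matrices}
Lemma~\ref{basic}(a) also shortens the proof of \cite[Thm.~3.11]{TCD}, a result attributed there to \cite{NV}.

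\begin{theorem}
If $A$ is eventually nonnegative and $\rho(A)>0$, then $\rho(A)$ is an eigenvalue of $A$ with nonnegative right and left eigenvectors.
\end{theorem}

\begin{proof}
Rescale to $\rho(A)=1$, and let $A^s\ge O$ for all $s\ge k\ge1$. Choose a nonzero $x\ge0$ with $A^kx=x$, and sum over one period: $z=\sum_{s=k}^{2k-1}A^sx$. Then $z\ge x$ and $Az-z=A^{2k}x-A^kx=0$. The same argument applies to $A^\T$.
\end{proof}

The hypothesis $\rho(A)>0$ is omitted in \cite{TCD} but is needed. The matrix $\left(\begin{smallmatrix}1&1\\-1&-1\end{smallmatrix}\right)$ has square $O$, and its kernel is spanned by $(1,-1)^\T$.

\section{Consequences}
The equation $Ax=\lambda_1x$ with $x>0$ identifies $\lambda_1$ at once in two cases treated in \cite[Sections 4.3 and 4.4]{TCD}.

\begin{corollary}
Let $A$ have a nonnegative irreducible power.
\begin{enumerate}
\item[(i)] If $A$ is real, then $\lambda_1=\pm\rho(A)$. If also some odd power of $A$ is nonnegative, then $\lambda_1=\rho(A)$.
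\item[(ii)] If $A$ is weakly column stochastic, then $\lambda_1=\rho(A)=1$ and one may take $y=e$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The vector $Ax$ is real, so $\lambda_1$ is real. The second claim follows from \eqref{exponent}.

(ii) We have $\lambda_1e^\T x=e^\T Ax=e^\T x>0$, so $\lambda_1=1$, and $e$ is a left eigenvector for this eigenvalue.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Brauer} A. Brauer, \emph{On the characteristic roots of power-positive matrices}, Duke Math. J. 28 (1961), 439--445.
\bibitem{DCosta} J. D'Costa, \emph{Eventual nonnegativity of a matrix is in P}, arXiv:2609.23839 (2026).
\bibitem{Friedland} S. Friedland, \emph{On an inverse problem for nonnegative and eventually nonnegative matrices}, Israel J. Math. 29 (1978), 43--60.
\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.
\bibitem{Karlin} S. Karlin, \emph{Positive operators}, J. Math. Mech. 8 (1959), 907--937.
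\bibitem{KSS} R. D. Katz, H. Schneider and S. Sergeev, \emph{On commuting matrices in max algebra and in classical nonnegative algebra}, arXiv:1005.1424 (2010).
\bibitem{MacCluer} C. R. MacCluer, \emph{The many proofs and applications of Perron's theorem}, SIAM Rev. 42 (2000), 487--498.
\bibitem{MP} J. J. McDonald and P. Paparella, \emph{Matrix roots of imprimitive irreducible nonnegative matrices}, arXiv:1407.4487 (2014).
\bibitem{NV} D. Noutsos and R. S. Varga, \emph{On the Perron--Frobenius theory for complex matrices}, Linear Algebra Appl. 437 (2012), 1071--1088.
\bibitem{TCD} F. Tudisco, V. Cardinali and C. Di Fiore, \emph{On complex power nonnegative matrices}, arXiv:1307.3109 (2013); Linear Algebra Appl. 471 (2015), 449--468.
\bibitem{Wielandt} H. Wielandt, \emph{Unzerlegbare, nicht negative Matrizen}, Math. Z. 52 (1950), 642--648.
\end{thebibliography}

\end{document}
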